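\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The collision entropy of IID sums normalized by $\sqrt{n+1}$ is monotone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shannon entropy is nondecreasing along the central limit theorem, but R\'enyi entropy is not. We prove that at order $2$ a single change of normalization restores monotonicity. For independent and identically distributed (IID) random vectors with an arbitrary law on $\R^d$, the R\'enyi and Tsallis entropies of order $2$ of $(X_1+\dots+X_n)/\sqrt{n+1}$ are nondecreasing in $n$. The same holds for all higher integer orders if each summand is the difference of two IID vectors. For orders below $1$, and for large orders without symmetry, no fixed normalization asymptotic to $\sqrt n$ has this property. At order $2$ we also treat non-identical summands and, with an error term, torsion-free abelian groups.
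\end{abstract}

\begin{IEEEkeywords}
R\'enyi entropy, collision entropy, Tsallis entropy, central limit theorem, monotonicity, entropy power inequality.
\end{IEEEkeywords}

{\bf MSC2020 Classification:} Primary 94A17; Secondary 60F05, 60E15.

\section{Introduction}

\IEEEPARstart{F}{or} a random vector $X$ in $\R^d$ with density $f$, the Shannon entropy is $H(X)=-\int f\log f$. Let $X_1,X_2,\dots$ be independent copies of $X$, let $\varphi$ be their characteristic function, and put
$$Z_n=X_1+\dots+X_n,\qquad S_n=Z_n/\sqrt n .$$
We write $G$ for a standard Gaussian vector and $\gamma$ for its density. We call $X$ standardized if it has mean zero and identity covariance.

Two theorems describe $H(S_n)$ for standardized $X$. Barron \cite{BA} showed that it converges to $H(G)$ as soon as one term is finite. Artstein, Ball, Barthe and Naor \cite{ABBN} showed that it is nondecreasing, so that the central limit theorem obeys an analogue of the second law of thermodynamics. Other proofs and extensions are in \cite{MB,CO}.

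The R\'enyi entropy, Tsallis entropy and entropy power of order $\alpha>0$, $\alpha\ne1$, are
$$R_\alpha(X)=\frac{\log\int f^\alpha}{1-\alpha},\qquad T_\alpha(X)=\frac{1-\int f^\alpha}{\alpha-1},\qquad N_\alpha(X)=e^{2R_\alpha(X)/d},$$
and $R_\infty(X)=-\log\|f\|_\infty$. The entropy $R_2$ is known as the collision entropy. If $\alpha>1$ and $X$ has no density in $L^\alpha$, we set $R_\alpha=T_\alpha=-\infty$ and $N_\alpha=0$. Since $T_\alpha$ is a strictly increasing function of $R_\alpha$, the two have the same monotonicity properties.

The convergence theorem has been extended to these entropies. For $d=1$, Cui, Sun and Ding \cite{CSD} proved that $R_\alpha(S_n)\to R_\alpha(G)$ for every $\alpha>0$, with rates, when $X$ is standardized and satisfies the condition
\begin{equation}\label{cond}
X\text{ has all moments, and }|\varphi|^\upsilon\text{ is integrable for some }\upsilon\ge1 .
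\end{equation}
For $\alpha>1$ and standardized $X$, the integrability alone is necessary and sufficient. This is due to Bobkov and Marsiglietti \cite{BM} on the line and to Li, Marsiglietti and Melbourne \cite{LMM} in $\R^d$. Moreover, for $d=1$, $1<\alpha<\infty$ and standardized $X$ satisfying (\ref{cond}), \cite[Theorem 1.2]{BM} gives
\begin{equation}\label{expan}
R_\alpha(S_n)=R_\alpha(G)-\frac1{\alpha n}\Big[\frac{2-\alpha}{12}(\E X^3)^2+\frac{\alpha-1}8(\E X^4-3)\Big]+o\Big(\frac1n\Big).
\end{equation}

The monotonicity theorem does not extend as it stands, because the bracket in (\ref{expan}) can be negative. For example, if $X$ is uniform on $[0,1]$, then $N_2(S_n)$ is approximately $1$, $1.125$, $1.102$, $1.088$ for $n=1,2,3,4$. When the bracket is nonzero, \cite{BM} shows that $R_\alpha(S_n)$ is eventually monotone, with a direction and a starting index that depend on the law.

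Inequalities valid for all laws are known too. The R\'enyi entropy power inequalities of Bobkov and Chistyakov \cite{BC} and Ram and Sason \cite{RS}, which are sharp uniformly in the dimension \cite{WL}, compare $Z_n$ with $Z_1$. For consecutive sums, the closest result we know is the fractional Young inequality of Bobkov, Madiman and Wang \cite[Theorem 2.6]{BMW}. With H\"older's inequality it gives $N_2(Z_n)/N_2(Z_{n-1})\ge1+(c+o(1))/n$, where $c=2-2\log2=0.61\ldots$. Monotonicity on the scale of the central limit theorem requires $c=1$ and a summable error.

We show that such a bound holds, and that replacing $\sqrt n$ by $\sqrt{n+1}$ absorbs the whole error.

\vspace{0.3cm}
\textbf{Main Theorem} {\it Let $X_1,X_2,\dots$ be independent copies of a random vector $X$ in $\R^d$. Assume one of the following:
\begin{enumerate}
\item $\alpha=2$, and the law of $X$ is arbitrary;
\item $\alpha\in\{3,4,\dots\}\cup\{\infty\}$, and $X$ has the law of $Y-Y'$ for some IID vectors $Y,Y'$.
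\end{enumerate}
Then for every $n\ge2$,
\begin{equation}\label{main}
N_\alpha(Z_{n-1})\le\frac{n+\sqrt{n^2-1}}{2(n+1)}\,N_\alpha(Z_n).
\end{equation}
In particular, the sequence
$$R_\alpha\Big(\frac{X_1+\dots+X_n}{\sqrt{n+1}}\Big),\qquad n=1,2,\dots,$$
is nondecreasing, and strictly increasing from its first finite term on. The same is true of $T_\alpha$ when $\alpha<\infty$.

In the opposite direction, the following hold already for $d=1$ and laws satisfying (\ref{cond}).
\begin{enumerate}
\item[a)] In case 1), $\sqrt{n+1}$ cannot be replaced by $\sqrt{n+c}$ with $c<1/4$.
\item[b)] There is $\alpha_0<\infty$ with this property. If $0<\alpha<1$ or $\alpha_0\le\alpha\le\infty$, and $a_n>0$ satisfies $a_n/\sqrt n\to1$, then $R_\alpha(Z_n/a_n)$ fails to be nondecreasing for some $X$.
\end{enumerate}}
\vspace{0.3cm}

Inequality (\ref{main}) needs no moments and no smoothness, and its constant does not depend on $d$. If $X$ is standardized and some power of $|\varphi|$ is integrable, the sequence increases to $R_\alpha(G)$. Thus the collision entropy has counterparts of both Shannon theorems. Case 2) covers the sum of two independent copies of a symmetric vector. It therefore applies to every symmetric law along even $n$, with normalization $\sqrt{n+2}$.

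Section II contains three further results of order $2$. Theorem 1 is a leave-one-out inequality for summands that need not be identically distributed. Theorem 2 is a discrete version of (\ref{main}). Corollary 1 gives the entropy power inequalities of Madiman and Barron, with a factor $k/(k+1)$, for summands that are $k$-fold convolutions.

The proof views $e^{-R_2(Z_n)}$ as the density at the origin of a walk of $2n$ steps, and conditions that walk to return. Any $n$ of the steps then have a sum whose density is proportional to the square of a convolution. We transport these sums to Gaussian vectors. The spectral gap of the Bernoulli--Laplace chain \cite{DS} bounds their correlations, and this bound becomes a gain in the Cauchy--Schwarz inequality.

The transport step follows Knothe \cite{KN}, Talagrand \cite{TA} and Barthe \cite{BT}. Rioul \cite{RI} applied Gaussian transport to R\'enyi entropy power inequalities. The use of variance and correlation bounds has its precedent in the Shannon proofs \cite{ABBN,MB,CO}, where they are applied to Fisher information.

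\section{Growth of the collision entropy under summation}

In this section $N=N_2$. By Plancherel's theorem, every law satisfies
\begin{equation}\label{planch}
N(X)^{-d/2}=(2\pi)^{-d}\int_{\R^d}|\varphi|^2 .
\end{equation}
The variance of a vector means the sum of the variances of its coordinates.

\vspace{0.3cm}
\textbf{Theorem 1} {\it Let $Z$ be a sum of independent random vectors in $\R^d$ which are divided into $s$ groups. Suppose that group $a$ consists of $n_a\ge1$ vectors with a common law. Let $Z^{(a)}$ be the sum with one vector of group $a$ left out. Then
\begin{equation}\label{loo}
\sum_{a=1}^s(n_a+1)\big[N(Z)-N(Z^{(a)})\big]\ge N(Z).
\end{equation}
If $s=1$ and $n_1=n\ge2$, then (\ref{main}) holds with $\alpha=2$.}

\vspace{0.3cm}
\textbf{Theorem 2} {\it Let $X$ take countably many values in a torsion-free abelian group, and put $m_n=\sum_x\Prob(Z_n=x)^2$. Then for every $n\ge2$,
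\begin{equation}\label{disc}
\Big(\frac{m_n}{m_{n-1}}\Big)^2\le1-\frac{1-6m_1}{n+1}.
\end{equation}}

\textbf{Remark 1:}
\begin{enumerate}
\item For the Shannon entropy power, (\ref{loo}) with $n_a$ in place of $n_a+1$ is the inequality of \cite{ABBN}. At order $2$ it suffices to count one extra summand in each group.
\item Theorem 2 is a collision entropy analogue, uniform in $n$, of the discrete monotonicity that Tao \cite{TAO} conjectured for Shannon entropy. To illustrate it, let $A$ be a nonempty finite set of integers, and let $E_n(A)$ count the solutions of $x_1+\dots+x_n=y_1+\dots+y_n$ in $A$. Then
$$E_n(A)\le\Big(1-\frac{1-6/|A|}{n+1}\Big)^{1/2}|A|^2E_{n-1}(A).$$
For an arithmetic progression with at least two terms, $m_n$ has order $n^{-1/2}$. Hence $1-6m_1$ cannot be replaced by any number greater than $1$.
\item If $1<\alpha\le\infty$ and $G$ is independent of $X$, then $N_\alpha(X+\sigma G)\to N_\alpha(X)$ as $\sigma\to0$. Indeed, convolution does not increase the $L^\alpha$ norm. Conversely, if the norms are at most $C$ along a sequence $\sigma\to0$, weak-$*$ compactness shows that $X$ has a density of norm at most $C$.
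\end{enumerate}

\vspace{0.2cm}
The proofs use three lemmas. Call a density $u$ \emph{regular} if it is of one of two kinds:
\begin{itemize}
\item the density of $V+\sigma G$, with $\sigma>0$ and $V$ independent of $G$;
\item for $d=1$, a positive step function with steps on the unit intervals centered at the integers.
\end{itemize}
If $g$ is regular, so is $g^2/\|g\|_2^2$. For the first kind this holds because the product of two translates of a Gaussian density is a multiple of a Gaussian density with half the variance.

Let $\Phi$ be the standard normal distribution function. For regular $u$, let $F_k(x_k\mid x_1,\dots,x_{k-1})$ be the conditional distribution function of the $k$th coordinate. The Knothe map $\Theta_u$ is the map whose $k$th coordinate is $\Phi^{-1}(F_k)$. This coordinate depends only on $x_1,\dots,x_k$ and has a positive derivative in $x_k$. The map is smooth for densities of the first kind, and continuous and piecewise smooth for those of the second. It carries $u$ to $\gamma$. With $\tilde u(x)=u(-x)$, it satisfies
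\begin{equation}\label{knothe}
\gamma(\Theta_u)\det D\Theta_u=u\quad\text{a.e.},\qquad \Theta_{\tilde u}(-x)=-\Theta_u(x).
\end{equation}

\begin{lemma}\label{cs}
For $j$ in a finite set, let $u_j,v_j$ be regular densities and let $\mu_j$ be a probability measure on $\R^d$. Suppose that
$$\kappa=\iint\sqrt{u_j(x)v_j(x+y)}\,dx\,\mu_j(dy)$$
does not depend on $j$. Let $J$ be a random index. Given $J=j$, let $(V_1,V_2)$ have law $\kappa^{-1}\sqrt{u_j(x)v_j(x+y)}\,dx\,\mu_j(dy)$. Then
$$\xi=\Theta_{u_J}(V_1),\qquad\zeta=\Theta_{v_J}(V_1+V_2)$$
are square integrable. If $\rho\ge0$ and $\E\langle\xi,\zeta\rangle\le\rho\,(\E|\xi|^2\,\E|\zeta|^2)^{1/2}$, then
$$\kappa^{2/d}\le\frac{1+\rho}2 .$$
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, $\E|\xi|^2$ and $\E|\zeta|^2$ are at most $\kappa^{-1}(\E|G|^4)^{1/2}$. Both are positive. Write them as $db_1^2$ and $db_2^2$, with $b_1,b_2>0$.

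Fix $j$, $y$ and $\lambda_1,\lambda_2>0$. Put
$$\Theta_1(x)=\Theta_{u_j}(x),\qquad\Theta_2(x)=\Theta_{v_j}(x+y),\qquad M=\tfrac12(\lambda_1\Theta_1+\lambda_2\Theta_2).$$
The map $M$ is triangular and its $k$th coordinate is strictly increasing in $x_k$, so it is injective. The arithmetic--geometric mean inequality, applied to each diagonal entry, gives
$$\det DM\ge(\lambda_1\lambda_2)^{d/2}(\det D\Theta_1\,\det D\Theta_2)^{1/2}.$$
Changing variables and using (\ref{knothe}), we get
$$1\ge\int\gamma(M)\det DM\,dx\ge(\lambda_1\lambda_2)^{d/2}\int\sqrt{u_j(x)v_j(x+y)}\,\exp\Big\{\frac{|\Theta_1|^2+|\Theta_2|^2}4-\frac{|M|^2}2\Big\}dx .$$
Integrate against $\mu_j$ and average over $J$. This yields
$$\kappa\,\E\exp\Big\{\frac{|\xi|^2+|\zeta|^2}4-\frac{|\lambda_1\xi+\lambda_2\zeta|^2}8\Big\}\le(\lambda_1\lambda_2)^{-d/2}.$$
Choose $\lambda_i=t/b_i$, where $t=\sqrt{2/(1+\rho)}$. Then $\E|\lambda_1\xi+\lambda_2\zeta|^2\le2dt^2(1+\rho)=4d$. By Jensen's inequality,
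$$\frac2d\log\kappa\le\log\frac{1+\rho}2+\Big[1+\log(b_1b_2)-\frac{b_1^2+b_2^2}2\Big].$$
The bracket is nonpositive, because $\log b\le(b^2-1)/2$.
\end{proof}

\begin{lemma}\label{slice}
Let $n\ge1$ and let $B$ be a uniform $n$-element subset of a set with $2n$ elements. Obtain $K$ from $B$ by deleting a uniform element. Then every vector-valued function $w$ satisfies
$$\Var\big(\E[w(B)\mid K]\big)\le\frac{n-1}{n+1}\Var w(B).$$
Equivalently, $\E\Var(w(B)\mid K)\ge\frac2{n+1}\Var w(B)$.
\end{lemma}

\begin{lemma}\label{quant}
Let $d=1$, and partition the line into intervals of Gaussian measure at most $\theta$. Let $C$ be the interval containing $G$. Then $\E\Var(G\mid C)\le(4+1/\pi)\theta$.
\end{lemma}

Lemma \ref{slice} is the classical spectral gap from \cite{DS}, and Lemma \ref{quant} is elementary. Both are proved in the Appendix.

\begin{proof}[Proof of Theorem 1]
With only one summand, (\ref{loo}) is trivial, so assume there are at least two. By Remark 1, we may add an independent $\sigma G$ to every summand. All densities below are then regular of the first kind. Put $m=N(Z)^{-d/2}$ and $m^{(a)}=N(Z^{(a)})^{-d/2}$.

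\emph{Step 1: the conditioned walk.} Let $I$ be the disjoint union of sets $I_a$ with $|I_a|=2n_a$. For $n_a$ of the indices $i\in I_a$, let $f_i$ be the common density of group $a$. For the other $n_a$, let $f_i$ be its reflection. For nonempty $K\subset I$, let $g_K$ be the convolution of the $f_i$, $i\in K$, and let $u_K=g_K^2/\|g_K\|_2^2$.

Call $B\subset I$ \emph{balanced} if $|B\cap I_a|=n_a$ for every $a$. If $B\cap I_a$ has $j$ reflected and $n_a-j$ unreflected indices, then $B^c\cap I_a$ has these numbers interchanged. Also, reflecting a density does not change the modulus of its Fourier transform. Hence, for balanced $B$ and $i\in B\cap I_a$,
\begin{equation}\label{bal}
g_{B^c}=\tilde g_B,\qquad \|g_B\|_2^2=g_I(0)=m,\qquad\|g_{B\setminus\{i\}}\|_2^2=m^{(a)} .
\end{equation}

Let $\eta=(\eta_i)_{i\in I}$ have density $m^{-1}\prod_if_i(y_i)$ on the subspace $\sum_iy_i=0$. The reference measure is Lebesgue measure in any $|I|-1$ of the vectors $y_i$, and it does not depend on which vector is omitted. Define
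$$\eta_K=\sum_{i\in K}\eta_i,\qquad W(K)=\Theta_{u_K}(\eta_K).$$
For balanced $B$, the density of $\eta_B$ is $m^{-1}g_B(x)g_{B^c}(-x)=u_B(x)$. So $W(B)$ is standard Gaussian. Since $\eta_{B^c}=-\eta_B$, (\ref{knothe}) and (\ref{bal}) give
\begin{equation}\label{odd}
W(B^c)=-W(B).
\end{equation}

Now let $B$ be uniform among the balanced sets and independent of $\eta$, and put $\zeta=W(B)$. Then $\E|\zeta|^2=d$, and $\E[\zeta\mid\eta]=0$ by (\ref{odd}). The sets $B\cap I_a$ are independent. The Efron--Stein inequality \cite{ES,ST}, applied conditionally on $\eta$, therefore gives
\begin{equation}\label{es}
\sum_{a=1}^s\ell_a\ge1,\qquad\text{where}\quad\ell_a=\frac1d\,\E\Var(\zeta\mid\eta,\,B\setminus I_a).
\end{equation}

\emph{Step 2: deleting one step.} Fix $a$. Choose $i$ uniformly in $B\cap I_a$, independently of $\eta$. Put $K=B\setminus\{i\}$ and $\xi=W(K)$. Given $(B,i)$, the pair $(\eta_K,\eta_i)$ has density
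\begin{equation}\label{pair}
m^{-1}g_K(x)f_i(y)g_{B^c}(-x-y)=\kappa^{-1}\sqrt{u_K(x)u_B(x+y)}\,f_i(y),\qquad\kappa=\sqrt{m/m^{(a)}},
\end{equation}
by (\ref{bal}). This is the setting of Lemma \ref{cs}, with $J=(B,i)$.

Define $\rho_a\ge0$ by $d\rho_a^2=\E\big|\E[\zeta\mid\eta,K]\big|^2$. Since $\xi$ is a function of $(\eta,K)$,
$$\E\langle\xi,\zeta\rangle=\E\big\langle\xi,\E[\zeta\mid\eta,K]\big\rangle\le\rho_a(\E|\xi|^2\,\E|\zeta|^2)^{1/2}.$$
Lemma \ref{cs} now shows that
\begin{equation}\label{ratio}
\frac{N(Z^{(a)})}{N(Z)}=\kappa^{4/d}\le\Big(\frac{1+\rho_a}2\Big)^2\le\frac{1+\rho_a^2}2 .
\end{equation}

\emph{Step 3: the correlation bound.} Apply Lemma \ref{slice} to $B\cap I_a$, conditionally on $\eta$ and $B\setminus I_a$. We obtain
\begin{equation}\label{rho}
1-\rho_a^2=\frac1d\,\E\Var(\zeta\mid\eta,K)\ge\frac{2\ell_a}{n_a+1}.
\end{equation}
By (\ref{ratio}) and (\ref{rho}), $(n_a+1)[1-N(Z^{(a)})/N(Z)]\ge\ell_a$. Summing over $a$ and using (\ref{es}) proves (\ref{loo}).

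If $s=1$, then $\ell_1=1$, so $\rho_1^2\le(n-1)/(n+1)$. The first inequality in (\ref{ratio}) gives
$$\frac{N(Z_{n-1})}{N(Z_n)}\le\frac14\Big(1+\sqrt{\frac{n-1}{n+1}}\Big)^2=\frac{n+\sqrt{n^2-1}}{2(n+1)},$$
which is (\ref{main}).
\end{proof}

\begin{proof}[Proof of Theorem 2]
Each $m_j$ is continuous in the law of $X$ for the total variation distance. So we may assume that the support is finite. It then generates a group isomorphic to some $\mathbb Z^k$. For a large integer $q$, the homomorphism $x\mapsto\sum_jx_jq^j$ is injective on the supports of $Z_1,\dots,Z_n$. Thus we may take $X$ integer-valued. By continuity again, we may assume that every integer has positive probability.

Repeat the preceding construction with one group, using probability mass functions on $\mathbb Z$. Then $\eta$ consists of $n$ copies of $X$ and $n$ copies of $-X$, conditioned to have sum zero. Extend each $g_K$ and $u_K$ to a step function, which is regular of the second kind. Let $U$ be uniform on $(-\frac12,\frac12)$ and independent of $(\eta,B,i)$. With $K=B\setminus\{i\}$, put
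$$\zeta=\Theta_{u_B}(\eta_B+U),\qquad\xi=\Theta_{u_K}(\eta_K+U).$$
Given $(B,i)$, the law of $(\eta_K+U,\eta_i)$ is described by (\ref{pair}), with counting measure in $y$ and $\kappa^2=m_n/m_{n-1}$. The variable $\zeta$ is standard Gaussian given $B$. As in (\ref{ratio}), Lemma \ref{cs} gives
\begin{equation}\label{dratio}
\Big(\frac{m_n}{m_{n-1}}\Big)^2\le\frac{1+\rho^2}2,\qquad\rho^2=\E\big|\E[\zeta\mid\eta,K,U]\big|^2 .
\end{equation}

Let $\bar\zeta=\E[\zeta\mid\eta,B]$ and $\delta=\E|\zeta-\bar\zeta|^2$, so that $\E\bar\zeta^2=1-\delta$. By (\ref{knothe}) and the symmetry of $U$, $\bar\zeta$ changes sign when $B$ is replaced by $B^c$. Hence $\E[\bar\zeta\mid\eta]=0$. In the decomposition
$$\E[\zeta\mid\eta,K,U]=\E[\bar\zeta\mid\eta,K]+\E[\zeta-\bar\zeta\mid\eta,K,U],$$
the second term has mean zero given $(\eta,K)$, so the two terms are orthogonal. Applying Lemma \ref{slice} to the first term, we find
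\begin{equation}\label{drho}
\rho^2\le\frac{n-1}{n+1}(1-\delta)+\delta=1-\frac{2(1-\delta)}{n+1}.
\end{equation}

It remains to bound $\delta$. We may assume $(m_n/m_{n-1})^2>n/(n+1)\ge2/3$, since (\ref{disc}) is clear otherwise. On $\mathbb Z$ we have $g_B=g_K*f_i$, so the Cauchy--Schwarz inequality gives $g_B^2\le m_{n-1}m_1$. Therefore
$$u_B\le m_1m_{n-1}/m_n\le\sqrt{3/2}\;m_1 .$$
For fixed $B$, the map $\Theta_{u_B}$ sends the unit intervals to intervals of Gaussian measure at most $\sqrt{3/2}\,m_1$. The variable $\bar\zeta$ is the mean of $\zeta$ on the interval containing it. Lemma \ref{quant} gives $\delta\le(4+1/\pi)\sqrt{3/2}\,m_1\le6m_1$. Together with (\ref{dratio}) and (\ref{drho}), this proves (\ref{disc}).
\end{proof}

Call a random vector \emph{$k$-divisible} if it has the law of a sum of $k$ IID vectors.

\vspace{0.3cm}
\textbf{Corollary 1} {\it Let $V_1,\dots,V_s$ be independent $k$-divisible vectors in $\R^d$. For nonempty $Q\subset\{1,\dots,s\}$, let the weights $\beta_Q\ge0$ satisfy $\sum_{Q\ni i}\beta_Q\le1$ for every $i$. Then
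$$N\Big(\sum_{i=1}^sV_i\Big)\ge\frac k{k+1}\sum_Q\beta_Q\,N\Big(\sum_{i\in Q}V_i\Big).$$
For infinitely divisible vectors, the factor $k/(k+1)$ can be dropped.}
\vspace{0.3cm}

Without the factor, this is the form of the Shannon inequality in \cite{MB}. For singletons and arbitrary laws, the best constant valid for all $d$ and $s$ is $2/e$ \cite{BC,WL}. The constant $k/(k+1)$ exceeds it when $k\ge3$. The proof uses H\"older's inequality on the Fourier side, as in \cite{BL,BMW}.

\begin{proof}
Let $V$ be $k$-divisible. The squared modulus of its characteristic function is $\omega^k$, where $\omega$ is the corresponding function for one of the $k$ summands. By Theorem 1 and (\ref{planch}), $(j+1)^{d/2}\int\omega^j$ is nonincreasing in the integer $j\ge1$. Let $\tau\ge1$ be real and $j=\lfloor k\tau\rfloor$. Since $0\le\omega\le1$ and $j+1\ge k\tau$,
\begin{equation}\label{power}
(2\pi)^{-d}\int\omega^{k\tau}\le(2\pi)^{-d}\int\omega^j\le\Big(\frac{k\tau}{k+1}N(V)\Big)^{-d/2}.
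\end{equation}

Let $N_Q$ and $\varphi_Q$ be the entropy power and characteristic function of the $k$-divisible vector $\sum_{i\in Q}V_i$. Write $N_*$ and $\varphi_*$ for those of the full sum, and put $\Sigma=\sum_Q\beta_QN_Q$. Discard the sets with $\beta_QN_Q=0$. Since $N_*\ge N_Q$, we may assume that $\Sigma>0$ and that $\tau_Q=\Sigma/N_Q\ge1$ for all remaining $Q$. The numbers $w_Q=\beta_Q/\tau_Q$ sum to $1$, and $|\varphi_*|\le\prod_Q|\varphi_Q|^{\beta_Q}$. By H\"older's inequality and (\ref{power}),
$$N_*^{-d/2}\le\prod_Q\Big((2\pi)^{-d}\int|\varphi_Q|^{2\tau_Q}\Big)^{w_Q}\le\Big(\frac{k\Sigma}{k+1}\Big)^{-d/2}.$$
For infinitely divisible vectors, let $k\to\infty$.
\end{proof}

\section{Proof of Main Theorem}

Part b) rests on two examples of L\'evy processes.

\begin{lemma}\label{levy}
There is $\alpha_0<\infty$ such that the following holds whenever $0<\alpha<1$ or $\alpha_0\le\alpha\le\infty$. There are a real L\'evy process $(L_t)$, with $L_t$ satisfying (\ref{cond}) for each $t>0$, and a rational $r>1$, such that $R_\alpha(L_1)$ and $R_\alpha(L_r)$ are finite and
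\begin{equation}\label{fail}
R_\alpha(L_r)-R_\alpha(L_1)<\tfrac12\log r .
\end{equation}
\end{lemma}

\begin{proof}
First let $0<\alpha<1$, and put $v=\alpha/(1-\alpha)$. Let $L$ be a standard Brownian motion plus an independent compound Poisson process of rate $\varepsilon$, with centered Gaussian jumps of variance $v$. Condition (\ref{cond}) holds. The density of $L_1$ is at least $e^{-\varepsilon}(\gamma+\varepsilon h)$, where $h$ is the centered Gaussian density of variance $1+v$. By the choice of $v$, the function $\gamma^{\alpha-1}h$ is a positive constant. Fatou's lemma gives
$$\liminf_{\varepsilon\to0}\frac1\varepsilon\int\big[(\gamma+\varepsilon h)^\alpha-\gamma^\alpha\big]\ge\alpha\int\gamma^{\alpha-1}h=\infty .$$
Hence $[R_\alpha(L_1)-R_\alpha(G)]/\varepsilon\to\infty$. Fix $\varepsilon$ so small that
$$R_\alpha(L_1)>R_\alpha(G)+\tfrac12\log(1+\varepsilon v).$$
The variance of $L_1$ is $1+\varepsilon v$. By the convergence theorem of \cite{CSD} stated in Section I, the right side is the limit of $R_\alpha(L_r/\sqrt r)$ along integers $r\to\infty$. So (\ref{fail}) holds for a large integer $r$.

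For large $\alpha$, let $L$ be the Dickman subordinator, which has no drift and has L\'evy measure $x^{-1}dx$ on $(0,1)$. Let $\gamma_0$ be Euler's constant. By \cite[Theorem 1.1]{CSZ}, the density $p_t$ of $L_t$ satisfies
$$p_t(x)\le e^{-\gamma_0t}x^{t-1}/\Gamma(t)\quad(x>0),\qquad\text{with equality for }x\le1 .$$
In particular $\|p_1\|_\infty=e^{-\gamma_0}$. The jumps are bounded and $p_1\in L^2$, so (\ref{cond}) holds for each $L_t$. The density $p_{3/2}=p_1*p_{1/2}$ is bounded, and
$$R_\infty(L_{3/2})-R_\infty(L_1)\le\frac{\gamma_0}2+\log\frac{\sqrt\pi}2<0.17<\frac12\log\frac32 .$$
For bounded densities, $R_\alpha\to R_\infty$ as $\alpha\to\infty$. Thus (\ref{fail}) holds with $r=3/2$ for all large $\alpha$, including $\alpha=\infty$.
\end{proof}

\begin{proof}[Proof of Main Theorem]
In case 1), inequality (\ref{main}) is part of Theorem 1.

Consider case 2). By Remark 1 we may assume that $Y$ has a regular density of the first kind. Let $\alpha$ be an integer, and let $Y^1,\dots,Y^\alpha$ be independent copies of $Y$. Let $\mathbf Z_n$ be the sum of $n$ independent copies of
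$$(Y^1-Y^\alpha,\dots,Y^{\alpha-1}-Y^\alpha)\in\R^{d(\alpha-1)},$$
and let $\mathbf Z_n'$ be an independent copy of $\mathbf Z_n$. Then $\mathbf Z_n-\mathbf Z'_n$ has the law of $(Z_n^j-Z_n^\alpha)_{j<\alpha}$, where the $Z_n^j$ are independent copies of $Z_n$. If $p_n$ is the density of $Z_n$, this vector has the continuous density
$$(z_1,\dots,z_{\alpha-1})\longmapsto\int p_n(x)\prod_{j<\alpha}p_n(x+z_j)\,dx .$$
Its value at the origin is both $\int p_n^\alpha$ and $e^{-R_2(\mathbf Z_n)}$. Hence $R_2(\mathbf Z_n)=(\alpha-1)R_\alpha(Z_n)$. In other words, $N_\alpha(Z_n)=N_2(\mathbf Z_n)$, where the right side is computed in dimension $d(\alpha-1)$. Case 1) in that dimension gives (\ref{main}). Letting $\alpha\to\infty$ gives the case $\alpha=\infty$.

The constant in (\ref{main}) is less than $n/(n+1)$. In both cases, therefore,
$$N_\alpha(Z_{n-1})/n\le N_\alpha(Z_n)/(n+1),$$
with strict inequality when $N_\alpha(Z_n)>0$. Since $N_\alpha(Z_n/\sqrt{n+1})=N_\alpha(Z_n)/(n+1)$, this proves the monotonicity of $R_\alpha$ and $T_\alpha$.

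To prove a), let $X$ be standardized and satisfy (\ref{cond}). By (\ref{expan}),
$$R_2\Big(\frac{Z_n}{\sqrt{n+c}}\Big)=R_2(G)+\frac1n\Big[\frac{3-\E X^4}{16}-\frac c2\Big]+o\Big(\frac1n\Big).$$
A nondecreasing sequence cannot exceed its limit, so monotonicity forces $c\ge(3-\E X^4)/8$. Take the uniform law on two short intervals centered at $\pm1$ and standardize it. Then $\E X^4$ is arbitrarily close to $1$, and we conclude that $c\ge1/4$.

To prove b), take $L$ and $r$ from Lemma \ref{levy}. Let $k$ and $kr$ be integers, and let $X=L_{1/k}$. Then
$$R_\alpha(Z_{kr}/a_{kr})-R_\alpha(Z_k/a_k)=R_\alpha(L_r)-R_\alpha(L_1)-\log(a_{kr}/a_k).$$
Since $a_{kr}/a_k\to\sqrt r$, (\ref{fail}) shows that this is negative for large $k$.
\end{proof}

\section{Conclusion and discussion}

With the normalization $\sqrt{n+1}$, the collision entropy of IID sums is nondecreasing for every law and in every dimension. The same is true at all higher integer orders for differences of IID vectors.

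We have not found the best shift. Since $\sqrt{n^2-1}\le n-\frac1{2n}$, the constant in (\ref{main}) is at most $(n-\frac14)/(n+\frac34)$. So the normalization $\sqrt{n+3/4}$ also works, and the smallest admissible shift at order $2$ lies in $[\frac14,\frac34]$.

We also do not know whether such a shift exists for $1<\alpha<2$. Our proof uses the invariance of the $L^2$ norm of a convolution under reflection of its factors, which other norms lack. The expansion (\ref{expan}) presents no obstruction at any order $\alpha>1$: since $\E X^4\ge1+(\E X^3)^2$, its coefficient of $1/n$ is at most $(\alpha-1)/(4\alpha)$. The failure at large orders is thus invisible in that expansion. It remains open to determine all the orders at which some universal shift gives monotonicity.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{slice}]
It is enough to treat real $w$ with mean zero. For a function $w$ on the $k$-element subsets, define $D_kw$ on the $(k-1)$-element subsets by $D_kw(K)=\sum_{B\supset K}w(B)$. Norms and adjoints are taken with respect to counting measure. Let $A_k$ be the adjacency operator of the graph in which two $k$-sets are joined when they share $k-1$ elements. Counting gives
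$$D_{k+1}D_{k+1}^*=(2n-k)\,\mathrm{Id}+A_k,\qquad D_k^*D_k=k\,\mathrm{Id}+A_k .$$
The operators $D_k$ and $D_k^*$ map functions with sum zero to functions with sum zero. Let $\sigma_k$ be their common squared norm on these subspaces. Then $\sigma_1=0$, and $\sigma_{k+1}\le\sigma_k+2n-2k$ for $1\le k<n$. Hence $\sigma_n\le n(n-1)$. Finally, $\E[w(B)\mid K]=D_nw(K)/(n+1)$, so
$$\E\big(\E[w(B)\mid K]\big)^2\le\frac{n(n-1)}{(n+1)^2}\cdot\frac{\binom{2n}n}{\binom{2n}{n-1}}\,\E w(B)^2=\frac{n-1}{n+1}\,\E w(B)^2,$$
as required.
\end{proof}

\begin{proof}[Proof of Lemma \ref{quant}]
We may assume $\theta<1/4$. Write $G=\Phi^{-1}(\tau)$ with $\tau$ uniform on $(0,1)$. The partition becomes a partition of $(0,1)$ into intervals of length at most $\theta$.

The intervals not contained in $[\theta,1-\theta]$ have total length at most $4\theta$. A standard Gaussian conditioned on an interval $(x_1,x_2)$ has variance at most $1$. Indeed, if $\mu$ is its mean, integration by parts shows that the variance equals
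$$1-\frac{(x_2-\mu)\gamma(x_2)+(\mu-x_1)\gamma(x_1)}{\Phi(x_2)-\Phi(x_1)} .$$
So these intervals contribute at most $4\theta$.

On the other intervals we use the Poincar\'e inequality for Lebesgue measure on an interval, whose constant is at most $\theta^2/\pi^2$. The function $1/(\Phi^{-1})'=\gamma\circ\Phi^{-1}$ is concave, vanishes at $0$ and $1$, and equals $(2\pi)^{-1/2}$ at $1/2$. It is therefore at least $\sqrt{2/\pi}\,\min(\tau,1-\tau)$. These intervals contribute at most
$$\frac{\theta^2}{\pi^2}\cdot2\int_\theta^{1/2}\frac{\pi}{2\tau^2}\,d\tau\le\frac\theta\pi .$$
Adding the two contributions proves the lemma.
\end{proof}

\end{document}
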